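\documentclass{article}

\usepackage{tikz}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ud}{\triangleq}
\newcommand{\ra}{\rightarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\alarm}{\mathit{alarm}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\cmd}[1]{\mathsf{#1}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\post}{post}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\inp}{in}
\DeclareMathOperator{\outp}{out}

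\title{The Limits of Example-Guided Abstraction Simplification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simplification of a finite abstract transition system keeps examples when it
merges equally labelled states without creating new spurious paths. The
correctness kernel of Giacobazzi and Ranzato provides one such simplification.
This paper determines how far one can go beyond it, in three respects.
For acyclic systems whose paths have at most $2h$ states, we find the exact
worst-case size of the best simplification: it is twice a tower of exponentials
of height $h$, which for unlabelled systems gives $2,4,8,32,131072,\dots$\,.
We then construct arbitrarily large systems, with 14 labels, that can be
simplified to 15 blocks, but where the kernel merges one pair of states and
thereby makes every further simplification impossible. No isomorphism-invariant
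method does better on them. Finally, when a simplification of an $n$-state
system fails to keep examples, we show that its shortest new spurious path has
worst-case length $2^{n/2}e^{(1+o(1))\sqrt{(n\ln n)/8}}$, already for
simplifications with two blocks.
\end{abstract}

\section{Introduction}

An abstract model checker works on a quotient of the system under analysis, and
some paths of this quotient may be \emph{spurious}, meaning that no concrete
execution follows them. CEGAR~\cite{cgjlv03} removes such paths by splitting
abstract states. Giacobazzi and Ranzato~\cite{gr} proposed a step in the opposite
direction, called Example-Guided Abstraction Simplification (EGAS). Abstract
states may be merged, provided that this \emph{keeps examples}: each spurious
path of the smaller model must come from a spurious path of the larger one. Their
tool is the correctness kernel, the most abstract domain with the same best
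correct approximations as a given one. On transition systems it merges the
abstract states having the same predecessors and the same successors, and they
prove that this keeps examples.

Keeping examples is a weaker requirement than preserving best correct
approximations, so that the kernel leaves room for improvement. Consider the
system in Figure~\ref{fig}, where only the states $3$, $4$ and $5$ satisfy the
same atomic propositions. The kernel merges nothing. The block $[3,4]$ is not
allowed, since it creates the path $\tuple{[1],[3,4],[7]}$. The larger block
$[3,4,5]$ does keep examples, because the state $5$ supplies the missing
connections.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=1.7,yscale=0.85]
\node (1) at (0,1) {1}; \node (2) at (0,-1) {2};
\node (3) at (1,1) {3}; \node (5) at (1,0) {5}; \node (4) at (1,-1) {4};
\node (6) at (2,1) {6}; \node (7) at (2,-1) {7};
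\foreach \s/\t in {1/3,3/6,2/4,4/7,1/5,2/5,5/6,5/7} \draw[->] (\s)--(\t);
\draw[rounded corners=6pt] (0.82,-1.4) rectangle (1.18,1.4);
\end{tikzpicture}
\caption{A simplification that keeps examples and is missed by the kernel.}
\label{fig}
\end{figure}

We study here the whole class of simplifications that keep examples, and ask what
any improvement of the kernel could achieve. Three questions arise.

\emph{How small can the simplified system be?}
Let $t_c(0)\ud 0$ and $t_c(h+1)\ud c\cdot 2^{t_c(h)}$. We show that an acyclic
system with $c$ labels and at most $2h$ states per path can always be simplified
to at most $2t_c(h)$ blocks, and that this number is exact for all $c,h\geq1$
(Theorem~\ref{size}). For odd path lengths we determine the optimum up to an
additive logarithmic term. In comparison, the size of the kernel is unbounded on
this class, while bisimulation may leave $t_c(2h)$ blocks. The best method thus
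halves the height of the tower.

\emph{Can a good simplification be chosen canonically?}
The kernel, like bisimulation, depends only on the structure of the system and
involves no arbitrary choice. We show that this is incompatible with being close
to the optimum. There are arbitrarily large $n$-state systems, with 14 labels,
that can be simplified to 15 blocks, whereas every isomorphism-invariant method
leaves at least $n-1$. The kernel leaves exactly $n-1$, and its result admits no
further simplification by any method (Theorem~\ref{canon}). On acyclic systems
with a fixed number $c\geq12$ of labels and optimum at most $k$, the best size
that an invariant method can guarantee is a tower of height $k/2\pm O(1)$
(Corollary~\ref{canoncor}). No complexity assumption is involved.

\emph{How far ahead must one look?}
The kernel inspects single transitions. One could instead accept a simplification
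after checking all its abstract paths up to some length. We prove that the least
length which makes this test sound on $n$-state systems is
\[
2^{n/2}\,\sqrt{g(\lfloor n/2\rfloor)}\;2^{\pm O(\sqrt{n/\log n})}
\;=\;2^{n/2}\,e^{(1+o(1))\sqrt{(n\ln n)/8}},
\]
where $g(m)$ is the largest order of a permutation of $m$ elements
(Theorem~\ref{length}). This is also the worst-case length of the shortest
spurious path in an abstraction of an $n$-state concrete system. The upper bound
follows a counting argument of Martynova and Okhotin~\cite{mo}. Our contribution
is the matching construction; Ryzhikov's bounds on mortal words~\cite{ryz} give
only $2^{n/6-O(1)}$.

\section{Simplifications that Keep Examples}

\subsection{Abstract Model Checking Background}

\paragraph{Systems and Simplifications.}
A \emph{system} $\cA=\tuple{V,\ra,\lambda}$ is a finite directed graph with a
labelling $\lambda$ of its states. Labels stand for the observations that must be
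retained; the unlabelled setting of~\cite{gr} is the case of a single label. The
\emph{length} of a path is its number of states, counted with repetitions, and the
\emph{depth} of an acyclic system is the largest length of a path.

A \emph{simplification} of $\cA$ is a partition $Q$ of $V$ such that $\lambda$ is
constant on each block. A state is \emph{unmerged} if its block is a singleton,
and we then identify it with its block. The system $\cA/Q$ has the blocks as
states, and $B\ra C$ iff $s\ra t$ for some $s\in B$ and $t\in C$. A \emph{lift} of
a path $\tuple{B_1,\dots,B_m}$ of $\cA/Q$ is a path $\tuple{s_1,\dots,s_m}$ of
$\cA$ with $s_i\in B_i$ for all $i$. A path without lifts is called \emph{new}.

\paragraph{Examples.}
Suppose that $\cA$ is itself obtained in this way from a concrete system
$\mathcal S$. A path of $\cA$ or of $\cA/Q$ is spurious if it is not the
abstraction of a path of $\mathcal S$. Following~\cite{gr}, $Q$ \emph{keeps
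examples} if every spurious path of $\cA/Q$ has a spurious lift in $\cA$. This
property turns out not to depend on $\mathcal S$.

\begin{lemma}\label{lift}
$Q$ keeps examples iff $\cA/Q$ has no new path.
\end{lemma}
\begin{proof}
A concrete path abstracted to $\pi$ yields a lift of $\pi$. Hence a new path is
spurious, and it has no spurious lift. Conversely, any lift of a spurious path is
spurious.
\end{proof}

We use this characterization from now on. By K\"onig's lemma, nothing changes if
infinite paths are also considered. Every system can play the role of $\cA$, by
taking $\mathcal S=\cA$, and in that case new paths and spurious paths coincide.
Since lifts compose, performing two successive simplifications that keep examples
gives a simplification that keeps examples.

\paragraph{Correctness Kernels.}
Two states are \emph{twins} if they have the same predecessors and the same
successors. By \cite[Corollary~4.2]{gr}, the partition induced by the correctness
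kernel groups twins together. We write $\cK(\cA)$ for the simplification that
merges equally labelled twins. It keeps examples, as any choice of one state from
each block of a path is a lift.

\subsection{The Problem}

\begin{definition}\rm
Let $\opt(\cA)$ be the least number of blocks of a simplification of $\cA$ that
keeps examples. We call $\cA$ \emph{irreducible} if $\opt(\cA)=|V|$.
\begin{itemize}
\item $F_c(d)$ is the supremum of $\opt(\cA)$ over acyclic systems with at most
$c$ labels and depth at most $d$.
\item A \emph{canonical simplifier} assigns to each system a simplification that
keeps examples, and commutes with label-preserving isomorphisms. It need not be
computable.
\item $D(n)$ is the largest length of a shortest new path, over all systems with
at most $n$ states and all their simplifications that do not keep examples. \qed
\end{itemize}
\end{definition}

The kernel, forward and backward bisimulation, and all their compositions are
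canonical simplifiers. The next three sections deal with these three notions in
turn.

\section{Optimal Simplification of Acyclic Systems}\label{secsize}

Fix a set $\Lambda$ of $c$ labels, and let $H_0\ud\varnothing$ and
$H_{h+1}\ud\Lambda\times\wp(H_h)$. Then $H_h\subseteq H_{h+1}$ and $|H_h|=t_c(h)$.
If $x=(\ell,S)$, we call $\ell$ the label of $x$ and write $y\in x$ for $y\in S$.
The rank $\rk(x)$ is the least $h$ with $x\in H_h$. It is $1$ if $x$ has no
members, and otherwise it exceeds by one the largest rank of a member.

The upper bound is obtained by using backward bisimulation near the sources and
forward bisimulation elsewhere.

\begin{lemma}\label{twosided}
An acyclic system with $c$ labels and depth at most $a+b$ has a simplification
that keeps examples and has at most $t_c(a)+t_c(b)$ blocks.
\end{lemma}
\begin{proof}
Let $U$ consist of the states $s$ such that all paths ending in $s$ have length at
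most $a$, and let $W\ud V\smallsetminus U$. Then $U$ is closed under predecessors,
$W$ is closed under successors, and paths starting in $W$ have length at most $b$.
Thus the recursions
\[
\beta(s)\ud\big(\lambda(s),\{\beta(t)\mid t\ra s\}\big),\qquad
\varphi(s)\ud\big(\lambda(s),\{\varphi(t)\mid s\ra t\}\big)
\]
define maps $\beta:U\ra H_a$ and $\varphi:W\ra H_b$. Let $Q$ consist of the
nonempty fibres of $\beta$ and of $\varphi$. Suppose that $B\ra C$ in $\cA/Q$. If
$C\subseteq U$, then $B\subseteq U$ and every state of $C$ has a predecessor in
$B$. If $B\subseteq W$, then $C\subseteq W$ and every state of $B$ has a successor
in $C$.

A path of $\cA/Q$ therefore consists of some blocks in $U$ followed by some blocks
in $W$. If both parts are nonempty, choose a transition of $\cA$ witnessing the
passage from the first to the second, and extend it in both directions to a lift.
If the path lies in $U$, extend backwards any state of its last block. If it lies
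in $W$, extend forwards any state of its first block.
\end{proof}

For the lower bound we need to keep certain states apart without spending labels.

\begin{lemma}\label{levels}
Let $\cA$ be acyclic of depth $d$, and let $s$ and $t$ occur at positions $i<j$,
respectively, of two paths of length $d$. No simplification that keeps examples
merges $s$ with $t$.
\end{lemma}
\begin{proof}
Otherwise, following the second path up to $t$ and then the first one after $s$
gives a path of the quotient of length $j+d-i>d$, which is new.
\end{proof}

\begin{theorem}\label{size}
For all $c,h\geq1$,
\[
F_c(2h)=2\,t_c(h)
\qquad\text{and}\qquad
t_c(h+1)\leq F_c(2h+1)\leq t_c(h+1)+t_c(h).
\]
\end{theorem}
\begin{proof}
Both upper bounds follow from Lemma~\ref{twosided}. For the lower bounds we build
irreducible systems.

\medskip\noindent
\emph{Even depth.} Take two states $x^L$ and $x^R$ for each $x\in H_h$, both
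carrying the label of $x$, with transitions
\[
y^L\ra x^L \text{ and } x^R\ra y^R\quad\text{if } y\in x,
\qquad\qquad
x^L\ra y^R\quad\text{if } x\notin y\text{ and } y\notin x.
\]
Give $x^L$ position $\rk(x)$ and $x^R$ position $2h+1-\rk(x)$. Transitions
increase positions, so the depth is at most $2h$. Each $x\in H_h$ belongs to a
chain $x_1\in x_2\in\dots\in x_h$ with $\rk(x_i)=i$, and
$\tuple{x_1^L,\dots,x_h^L,x_h^R,\dots,x_1^R}$ is a path. Hence every state occurs,
at its position, on a path of length $2h$.

Let $Q$ keep examples. By Lemma~\ref{levels}, all states of a block have the same
superscript and the same rank. Let us show by induction on the rank $r$ that they
are unmerged. Suppose that a block $B$ of rank $r$ contains copies of two distinct
elements $x$ and $x'$. They have the same label, so some $y$ is a member of
exactly one of them. Since $\rk(y)<r$, the states $y^L$ and $y^R$ are unmerged.
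For every $z$ of rank $r$ we have $z\notin y$, and therefore
\begin{align*}
y^L\ra z^L&\iff y\in z, & z^L\ra y^R&\iff y\notin z,\\
y^L\ra z^R&\iff y\notin z, & z^R\ra y^R&\iff y\in z.
\end{align*}
So one of $x,x'$ witnesses $y^L\ra B$, the other witnesses $B\ra y^R$, and no
state of $B$ witnesses both. The path $\tuple{y^L,B,y^R}$ is new, a contradiction.
The system is thus irreducible, and it has $2t_c(h)$ states.

\medskip\noindent
\emph{Odd depth.} If $c=1$ and $h\leq2$, then a single path of length $2h+1$ is
irreducible by Lemma~\ref{levels}, and $2h+1\geq t_1(h+1)$. In all other cases
there are at least two elements of rank $h$. Add to the previous system a state
$z^M$, with the label of $z$, for each $z\in H_{h+1}$ that contains some but not
all of the elements of rank $h$. For $y\in H_h$, let $y^L\ra z^M$ if $y\in z$, and
$z^M\ra y^R$ if $y\notin z$. Give the added states position $h+1$ and increase the
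position of each $x^R$ by one.

Each $z^M$ has a predecessor and a successor of rank $h$. For distinct $y,y'$ of
rank $h$ we have $y^L\ra(\ell,\{y\})^M\ra y'^R$. So every state occurs, at its
position, on a path of the maximal length $2h+1$. The induction above shows again
that all $x^L$ and $x^R$ are unmerged. A block $B$ containing two states $z^M$
would give a new path $\tuple{y^L,B,y^R}$ in the same way. The system is therefore
irreducible, and its number of states is
$2t_c(h)+c\big(2^{t_c(h)}-2\cdot2^{t_c(h-1)}\big)=t_c(h+1)$.
\end{proof}

\begin{example}\rm
For unlabelled systems we obtain the following values.
\[
\begin{array}{c|cccccc}
d&2&4&6&8&10&12\\\hline
F_1(d)&2&4&8&32&131072&2^{65537}
\end{array}
\]
Thus every acyclic graph of depth $8$ has an abstraction with at most $32$ blocks
and no spurious path, and $32$ cannot be lowered. The kernel has no such bound
even at depth $2$, since a set of disjoint transitions contains no twins.
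Bisimulation merges nothing in the system on $H_d$ with $x\ra y$ iff $y\in x$, so
it may leave $t_1(8)$ blocks at depth $8$. \qed
\end{example}

\begin{remark}\rm
In an unlabelled acyclic system, $t$ simulates $s$ exactly when the longest path
from $t$ is at least as long as the longest path from $s$. Our irreducible system
with $2t_1(h)$ states has therefore only $2h$ simulation equivalence classes.
Keeping examples can be non-elementarily more expensive than preserving
simulation equivalence. \qed
\end{remark}

\section{Canonical Simplifications}\label{seccanon}

In Figure~\ref{fig}, the state $5$ is needed in order to merge $3$ with $4$. We now
arrange that two different blocks each need such a helper, and that the two
helpers are twins. Once the kernel has merged the helpers, one of the two blocks
cannot be formed, and this failure spreads through the system.

\paragraph{The Frame.}
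Let $i,j$ range over $I\ud\{1,2,3\}$ and $k$ over $\{1,2\}$. The frame has the 18
states $a_i$, $z_i$, $x^k$, $y^k$, $q_i^k$, $u^k$ and the transitions
\[
a_j\ra q_i^k\ \ (j\neq i),\qquad q_i^k\ra z_i,\qquad
x^k\ra q_i^k\ra y^k,\qquad a_j\ra u^k\ra z_i\ \ (\text{all } i,j).
\]
All the states $q_i^k$ and $u^k$ share one label. Each of the other ten states has
a label of its own, and so is always unmerged.

\paragraph{Cores.}
A \emph{core} is a system $\cC$, with labels different from those of the frame,
together with a simplification $R$ of $\cC$ and two sets
$\inp(s),\outp(s)\subseteq I$ for each state $s$. It defines a system $\cG$: take
the disjoint union of the frame and $\cC$, and add $q_i^k\ra s$ for $i\in\inp(s)$
and $s\ra z_j$ for $j\in\outp(s)$. We extend $\inp$ and $\outp$ to blocks by
taking unions, and call $B\in R$ an \emph{entry} if $\inp(B)\neq\varnothing$. The
core is \emph{admissible} if the following conditions hold.
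\begin{itemize}
\item[(A)] Each block of $R$ is reachable in $\cC/R$ from an entry, and some state
$s^*$ has $\inp(s^*)=\{2\}$.
\item[(B)] Let $\tuple{B_1,\dots,B_m}$ be a path of $\cC/R$ starting at an entry,
and let $j\in I$. For at least two indices $i\in I$ there is a lift
$\tuple{s_1,\dots,s_m}$ such that $i\in\inp(s_1)$ and, if $j\in\outp(B_m)$, also
$j\in\outp(s_m)$.
\item[(C)] If a simplification of $\cG$ keeps examples and, for some $k$, leaves
$q_1^k,q_2^k,q_3^k$ unmerged, then it leaves all states of $\cC$ unmerged.
\end{itemize}

\begin{lemma}\label{core}
For an admissible core:
\begin{enumerate}
\item $\opt(\cG)\leq|R|+12$;
\item if $Q$ keeps examples and is invariant under the exchange of $u^1$ and
$u^2$, then all states of $\cG$ other than $u^1,u^2$ are unmerged in $Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Take the blocks of $R$, the two blocks $B^k\ud\{q_1^k,q_2^k,q_3^k,u^k\}$, and
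ten singletons. By (A), every path of the quotient is part of a path of length at
least three that starts with some $\sigma\in\{a_1,a_2,a_3,x^k\}$ followed by
$B^k$. It is enough to lift these. The path $\tuple{a_j,B^k,z_i}$ lifts through
$u^k$, the path $\tuple{x^k,B^k,z_i}$ through $q_i^k$, and
$\tuple{\sigma,B^k,y^k}$ through any successor $q_i^k$ of $\sigma$. Any other such
path continues with a path of $\cC/R$ that starts at an entry, possibly followed
by some $z_j$. We have $\sigma\ra q_i^k$ for at least two of the three indices
$i$. One of them is among the two indices given by (B), and this yields a lift.

(2) If the block of $u^1$ or of $u^2$ contains a state other than these two, then
that block is fixed by the exchange and contains both. Hence $u^1$ and $u^2$ are
either both unmerged or in the same block. Let us make two observations.

First, no block $B$ contains both some $q_i^1$ and some $q_j^2$, because
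$\tuple{x^1,B,y^2}$ would be new. Second, a block $B$ that contains $q_i^k$ but
neither $u^1$ nor $u^2$ is a singleton. Indeed,
$B\subseteq\{q_1^k,q_2^k,q_3^k\}$, and a second element would give the path
$\tuple{a_i,B,z_i}$, whose lift would pass through some $q_l^k$ with both $l\neq i$
and $l=i$.

It follows that $q_1^k,q_2^k,q_3^k$ are unmerged for at least one $k$. By (C), all
core states are unmerged. It remains to exclude a block $B$ containing some
$q_i^{k'}$ together with $u^1$ and $u^2$. For such a block,
$\tuple{x^{k'},B,z_2}$ is a path, and its lift shows that $q_2^{k'}\in B$. Then
$\tuple{a_2,B,s^*}$ is a path. It is new, since the only predecessor of $s^*$ in
$B$ is $q_2^{k'}$, which is not a successor of $a_2$.
\end{proof}

\begin{theorem}\label{canon}
There are the following two families of systems:
\begin{enumerate}
\item for each $N\geq3$, a system $\cG$ with $14$ labels, $n=3N+18$ states and
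$\opt(\cG)\leq15$;
\item for each $h\geq1$, an acyclic system $\cG$ with $12$ labels, $n>t_1(h+2)$
states and $\opt(\cG)\leq2h+12$.
\end{enumerate}
In both cases, $\cG/\cK(\cG)$ has $n-1$ states and is irreducible, and every
canonical simplifier leaves at least $n-1$ blocks on $\cG$.
\end{theorem}
\begin{proof}
The last sentence holds for every admissible core. The exchange of the twins
$u^1,u^2$ is an automorphism of $\cG$, so Lemma~\ref{core}\,(2) applies to the
result of any canonical simplifier. In particular the kernel merges $u^1$ with
$u^2$ and nothing else. A simplification of $\cG/\cK(\cG)$ that keeps examples
induces one of $\cG$ with $u^1,u^2$ in the same block, so by the same lemma it
merges nothing more. It remains to construct the cores.

\medskip\noindent
(1) Let $\cC$ have the states $\mathbb Z/3N\mathbb Z$ and the transitions
$s\ra s\pm1$. Label $s$ by $s\bmod3$, and let $R$ consist of the three residue
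classes. Put $\inp(s)=\outp(s)=\varnothing$ unless $s$ is a multiple of $3$. For
multiples of $3$, put
\[
\inp(0)=I,\quad \inp(3)=\{2\},\quad \inp(s)=\{2,3\}\ \ (s\neq0,3),\qquad
\outp(0)=\varnothing,\quad \outp(s)=\{1\}\ \ (s\neq0).
\]
Condition (A) is clear. A path of $\cC/R$ starting at the entry has exactly one
lift from each of the $N$ multiples of $3$, and these lifts end in distinct
states. Since $N\geq3$, one of them neither starts in $3$ nor ends in $0$. It
satisfies (B) for $i=2$ and $i=3$.

For (C), let $q_1^k$ be unmerged. If the block $B$ of $0$ had a second element,
then $\tuple{q_1^k,B,z_1}$ would be a new path. So $0$ is unmerged. Assume now
that $s$ is unmerged, let $t$ belong to the block $B$ of $s+1$, and let $B'$ be
the block of $t-1$. The labels force the lift of the path $\tuple{B',B,s}$ to be
$\tuple{s,s+1,s}$. Thus $B'=\{s\}$ and $t=s+1$. By induction all core states are
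unmerged.

\medskip\noindent
(2) Let $W_0\ud I$ and let $W_{r+1}$ be the set of nonempty proper subsets of
$W_r$. From $|W_0|=3$ and $|W_{r+1}|=2^{|W_r|}-2$ we get $|W_r|>t_1(r+2)$ by
induction. The core has one label, and $R$ consists of the $2h$ blocks
$L_r\ud\{w^L\mid w\in W_r\}$ and $R_r\ud\{w^R\mid w\in W_r\}$, for $1\leq r\leq h$.
For $2\leq r\leq h$, $w\in W_r$, $v\in W_{r-1}$ and $\ast\in\{L,R\}$, let
\[
v^L\ra w^\ast\quad\text{if } v\in w,\qquad\qquad
w^\ast\ra v^R\quad\text{if } v\notin w.
\]
Add all transitions from $L_h$ to $R_h$. Put $\inp(w^\ast)=w$ and
$\outp(w^\ast)=I\smallsetminus w$ for $w\in W_1$, and let $\inp$ and $\outp$ be
empty elsewhere. The displayed rule then also holds for $r=1$, if $i^L$ is read as
$q_i^k$ and $i^R$ as $z_i$. Condition (A) is clear.

For (B), fix $j$ and either of the two indices $i\neq j$. Define
\[
b_0\ud i,\quad b_{r+1}\ud\{b_r\},\qquad\qquad
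e_0\ud j,\quad e_{r+1}\ud W_r\smallsetminus\{e_r\}.
\]
Since $|W_r|\geq3$, we have $b_r\neq e_r$ for all $r$. Hence both $b_{r+1}$ and
$e_{r+1}$ contain $b_r$ and omit $e_r$. Represent $L_r$ by $b_r^L$ and $R_r$ by
$e_r^R$. Every transition of $\cC/R$ has one of the forms $L_r\ra L_{r+1}$,
$L_r\ra R_{r\pm1}$, $R_r\ra R_{r-1}$ and $L_h\ra R_h$, and holds between the
representatives. So the representatives lift every path. Those of $L_1$ and $R_1$
have $i$ in their set $\inp$ and $j$ in their set $\outp$, as required.

For (C), observe that all transitions of $\cG$ go forward in the sequence
\[
\{a_i,x^k\},\ \{q_i^k,u^k\},\ L_1,\dots,L_h,\ R_h,\dots,R_1,\ \{z_i,y^k\}.
\]
Each core state has a predecessor in the previous set and a successor in the next
one, so it lies on a path of the maximal length $2h+3$. By Lemma~\ref{levels},
each block of core states is contained in some $L_r$ or $R_r$. We proceed by
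induction on $r$, starting from the unmerged states $q_i^k$ and $z_i$. If a block
$B$ in $L_r$ or $R_r$ contained copies of two distinct sets, then for any $v$
belonging to just one of them the path $\tuple{v^L,B,v^R}$ would be new.
\end{proof}

Thus, in general, no function of $\opt(\cA)$ bounds the result of a canonical
simplifier. For acyclic systems there is such a function, and we can determine its
growth.

\begin{corollary}\label{canoncor}
Let $c\geq12$ and $k\geq14$, and consider acyclic systems $\cA$ with at most $c$
labels and $\opt(\cA)\leq k$. One canonical simplifier leaves at most
$2t_c(\lceil k/2\rceil)$ blocks on all of them. Every canonical simplifier leaves
at least $t_1(\lfloor k/2\rfloor-4)$ blocks on one of them. For fixed $c$, both
bounds are towers of twos of height $k/2\pm O(1)$.
\end{corollary}
\begin{proof}
If $Q$ keeps examples then $\cA/Q$ is acyclic, since otherwise it would have paths
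too long to be lifted. So the depth $d$ of $\cA$ is at most $\opt(\cA)$. The
construction of Lemma~\ref{twosided} with $a=b=\lceil d/2\rceil$, extended by
merging nothing on cyclic systems, is canonical and gives the upper bound. The
lower bound is Theorem~\ref{canon}\,(2) with $h=\lfloor k/2\rfloor-6$. Finally, if
$t_1(e)\geq c$, then $t_1(h+e)\geq t_c(h)+c$ for all $h$, by induction and
$2^c\geq2c$.
\end{proof}

\section{The Length of New Spurious Paths}\label{seclength}

\subsection{Combinatorial Background}

Logarithms written $\log$ are in base $2$, and $\eps(m)\ud\sqrt{m/\log m}$.
Landau's function $g(m)$ is the largest least common multiple of positive integers
with sum at most $m$. It is nondecreasing, and the maximal prime powers dividing
$g(m)$ have sum at most $m$. We use the following known facts.
\begin{itemize}
\item[(F1)] $\ln g(m)=\sqrt{m\ln m}\,\big(1+\frac{\ln\ln m}{2\ln m}
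+O(\frac1{\ln m})\big)$ \cite{mnr}. Consequently,
$|\log g(m')-\log g(m)|=O(\eps(m))$ whenever $|m'-m|=O(\sqrt{m\log m})$.
\item[(F2)] The powers of a binary relation on $m$ points are periodic from the
exponent $(m-1)^2+1$ on, with period at most $g(m)$ \cite{schwarz}. So at most
$m^2+g(m)$ of them are distinct.
\item[(F3)] For a uniformly random bit string, the probability of an intersection
of increasing events is at least the product of their probabilities
\cite{harris}.
\item[(F4)] The $i$-th prime is larger than $i\ln i$ \cite{rosser}.
\end{itemize}

For a path $\tuple{B_1,\dots,B_\ell}$ of $\cA/Q$, let $S_1\ud B_1$ and
$S_{i+1}\ud\post(S_i)\cap B_{i+1}$, where $\post$ gives the set of successors. We
call $S_i$ the \emph{active set}. It consists of the last states of the lifts of
$\tuple{B_1,\dots,B_i}$, so the path is new iff $S_\ell=\varnothing$, as in the
spuriousness check of CEGAR~\cite{cgjlv03}. The next lemma applies the counting
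argument of~\cite{mo} to these sets.

\begin{lemma}\label{upper}
$\log D(n)\leq\frac n2+\frac12\log g(\lfloor n/2\rfloor)+O(\eps(n))$.
\end{lemma}
\begin{proof}
On a shortest new path, of length $\ell$, the sets $S_1,\dots,S_{\ell-1}$ are
nonempty. They are also distinct, since $S_i=S_j$ implies $B_i=B_j$ and would
allow us to cut out a segment. Let $X$ be a largest block and $m\ud|X|$. Counting
subsets of blocks gives $\ell\leq n2^m$. This suffices if
$m\leq\frac n2+\frac12\log g(\lfloor n/2\rfloor)$, so assume that $m$ is larger.

Fewer than $2^{n-m}$ indices $i<\ell$ have $B_i\neq X$. Along a run of consecutive
occurrences of $X$, the active sets are the images of one set under the powers of
the transition relation restricted to $X$. By (F2),
$\ell-1\leq2^{n-m}(m^2+g(m)+1)$. If $m\geq\frac n2+\log g(n)$, this gives
$\log\ell\leq\frac n2+O(\log n)$. Otherwise (F1) gives
$\log g(m)\leq\log g(\lfloor n/2\rfloor)+O(\eps(n))$, and the claim follows from
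the assumed lower bound on $m$.
\end{proof}

The proof indicates what an extremal system must do. Its active set has to pass
through a large share of the subsets of a block $Y$. Between visits to $Y$, it has
to stay for a very long time in a slightly larger block $X$. We obtain the first
behaviour from a counter and the second from a rotation.

\subsection{A Counter that Must Wait}

Fix $1\leq k\leq m$. A bit string is \emph{dense} if it does not contain $k$
consecutive zeros. We describe a machine with a queue of bits in the cells
$0,\dots,m$, read as a number whose least significant bit is in cell $0$. It works
in \emph{rounds} of $m+1$ steps and has the following registers.
\begin{itemize}
\item There are $\lceil\log(m+1)\rceil$ one-bit registers, which hold a countdown
$p\in\{0,\dots,m\}$ in binary.
\item A \emph{status} register holds $\mathit{due}$, $\mathit{zero}$, or a triple.
The triple consists of a borrow bit $b$, a bit recording whether a $1$ has been
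written in the current round, and the length of the current run of zeros written
in this round, which stays at $k$ once it reaches $k$. The \emph{fresh} triple is
$(1,0,0)$.
\end{itemize}
In the initial configuration $\Init$ all cells hold $1$, $p=m$, and the status is
fresh. The commands are as follows.
\begin{itemize}
\item $\cmd{step}(v,w,j)$, with $v,w\in\{0,1\}$, is legal under three conditions:
the bit in cell $0$ is at most $v$; the status is a triple and $w=v\oplus b$; and
$j$ is the position of the lowest $1$ in $p$, or the symbol $\mathit{last}$ if
$p=0$. It shifts the queue towards cell $0$, dropping the bit there, and writes
$w$ into cell $m$. It replaces $b$ by $b\wedge\neg v$ and updates the rest of the
triple. If $j\neq\mathit{last}$, it decrements $p$. If $j=\mathit{last}$, the round
ends and $p$ becomes $m$. The status then becomes $\mathit{zero}$ if the round wrote
only zeros, $\mathit{due}$ if it wrote a dense string, and fresh otherwise.
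\item $\cmd{wait}$ is legal if the status is $\mathit{due}$. It makes the status
fresh.
\item $\cmd{end}$ is legal if the status is $\mathit{zero}$. It stops the machine.
\item $\cmd{reset}$ is always legal and restores $\Init$.
\end{itemize}
By a \emph{configuration} we mean one that is reachable from $\Init$ by legal
commands other than $\cmd{end}$. When a round ends, the queue holds the string
written in that round. So whenever $\cmd{wait}$ is legal, the queue is dense and
the previous command was a $\cmd{step}$. A \emph{complete run} is a sequence of
legal commands from $\Init$ that contains no $\cmd{reset}$ and finishes with
$\cmd{end}$.

\begin{lemma}\label{counter}
A complete run exists, and every complete run contains at least
$\rho\ud2^{m+1}(1-2^{-k})^{m+1}-1$ commands $\cmd{wait}$.
\end{lemma}
\begin{proof}
Each round starts with some number $U\geq1$ in the queue. The bits $v$ of its steps
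form a number $U'\geq U$, and the round writes $U'-1$. Always choosing $U'=U$
gives a complete run. In any complete run the value goes from $2^{m+1}-1$ to $0$
and drops by at most one per round, so all of $0,\dots,2^{m+1}-2$ are written. Each
dense one forces a $\cmd{wait}$. Being dense is an intersection of at most $m+1$
increasing events of probability $1-2^{-k}$, so (F3) gives the bound.
\end{proof}

\paragraph{Configurations as Sets.}
Let $M\ud\{1,\dots,m\}$. Let $E$ consist of the cell $0$, an element $\alarm$, and
one element for each value of each register, so that $|E|=O(k+\log m)$. We identify
a configuration with the subset of $M\cup E$ formed by its register values and its
cells holding $1$. For $e\in M\cup E$ and a command $\sigma$ we define a set
$\delta(e,\sigma)\subseteq M\cup E$, and extend $\delta$ to sets by union.

A cell $i\in M$ is sent to $\{i\}$ by $\cmd{wait}$ and to $\{i-1\}$ by every other
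command. Each $e\in E$ is sent to $\Init$ by $\cmd{reset}$. The other commands act
on $E$ as follows.
\begin{itemize}
\item $\alarm$ is sent to $\{\alarm\}$.
\item The cell $0$ is sent to $\{0\}$ by $\cmd{wait}$, to $\{\alarm\}$ by a step
with $v=0$, and to $\varnothing$ otherwise.
\item A register value is sent to $\{\alarm\}$ if it makes the command illegal.
Otherwise it is sent to $\varnothing$ by $\cmd{end}$, and to the updated value by
the other commands. In a step with $w=1$, a status value is also sent to the cell
$m$.
\end{itemize}
Each register can indeed be checked and updated on its own. For the countdown, a
step with index $j$ requires the bits below $j$ to be $0$ and bit $j$ to be $1$,
and flips these bits. The index $\mathit{last}$ requires all bits to be $0$ and
loads the bits of $m$. The definition gives at once the following two properties.
\begin{itemize}
\item[(P1)] Let $S$ be a configuration. If $\sigma$ is illegal in $S$, then
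$\alarm\in\delta(S,\sigma)$. If $\sigma$ is legal, then $\delta(S,\sigma)$ is the
next configuration, or $\varnothing$ when $\sigma=\cmd{end}$.
\item[(P2)] Let $\alarm\in S$. Then $\delta(S,\cmd{reset})=\Init$, and
$\alarm\in\delta(S,\sigma)$ for all other $\sigma$.
\end{itemize}

\subsection{A System with Two Blocks}

\begin{lemma}\label{twoblocks}
Let $p_1,\dots,p_r\geq k+2$ be pairwise coprime with sum at most $m$. There is a
system with $2m+r(k+2)+O((k+\log m)\log m)$ states and a simplification $\{X,Y\}$
that has a new path, but none of length less than $\rho\,p_1\cdots p_r$.
\end{lemma}
\begin{proof}
Let $Z$ consist of a copy $\bar\imath$ of each $i\in M$, together with $rk$
\emph{gap} states and $2r$ \emph{sentinels}. Define a permutation $\theta$ of $Z$
with one cycle of each length $p_l$. This cycle lists $k$ gap states, a sentinel,
the copies of $p_l-k-2$ consecutive cells in their order, and a second sentinel.
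There are enough cells to make these cycles disjoint. All remaining copies are
fixed by $\theta$.

Let $\sigma_1,\dots,\sigma_\kappa$ be the commands other than $\cmd{wait}$, where
$\kappa=O(\log m)$. The two blocks, which also serve as labels, are
\[
Y\ud M\cup(E\times\{1,\dots,\kappa\}),\qquad
X\ud Z\cup\{\bar e,\hat e\mid e\in E\}.
\]
For $i\in M$ and $e\in E$, the transitions are the following.
\begin{center}
\begin{tabular}{ll}
$Y$ to $Y$: & $i\ra i$;\quad $(e,j)\ra(e,\min(j+1,\kappa))$.\\[2pt]
$Y$ to $X$: & $i\ra\overline{i-1}$;\quad $(e,j)\ra\bar f$ for
$f\in\delta(e,\sigma_j)$;\\
& $(e,j)\ra s$ for every sentinel $s$, if $\sigma_j\neq\cmd{end}$.\\[2pt]
$X$ to $X$: & $s\ra\theta(s)$ for $s\in Z$;\quad $\bar e\ra\hat f$ for
$f\in\delta(e,\cmd{wait})$;\quad $\hat e\ra\hat e$.\\[2pt]
$X$ to $Y$: & $\bar\imath\ra i$;\quad $\bar e\ra(e,1)$;\quad $\hat e\ra(e,1)$;\quad
$s\ra(\alarm,1)$ for every gap state $s$.
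\end{tabular}
\end{center}
The number of states is as claimed, and every sequence over $\{X,Y\}$ is a path of
the quotient.

For $S\subseteq M\cup E$ let $[S]\ud(S\cap M)\cup((S\cap E)\times\{1\})$. After any
move from $X$ to $Y$ the active set has this form. A \emph{phase} consists of
$j-1\geq0$ moves inside $Y$, a move to $X$, $t\geq0$ moves inside $X$, and a move
back to $Y$. Its command is $\sigma\ud\sigma_{\min(j,\kappa)}$. Let us follow a
phase from $[S]$, where $S$ is a configuration or contains $\alarm$. Put
$S'\ud\delta(S,\sigma)$. As $S$ meets $E$, the active set on entering $X$ is
$\{\bar f\mid f\in S'\}$, together with all sentinels if $\sigma\neq\cmd{end}$. By
(P1) and (P2) there are three cases.

\smallskip
(a) \emph{$S$ is a configuration and $\sigma$ is a legal $\cmd{end}$.} The active
set becomes empty on entering $X$.

\smallskip
(b) \emph{$S'$ contains $\alarm$.} Then $(\alarm,1)$ is active after the phase,
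whatever $t$ is.

\smallskip
(c) \emph{$S'$ is a configuration, and so $\sigma\neq\cmd{end}$.} If $t=0$, the
phase ends in $[S']$. If $t\geq1$ and $\cmd{wait}$ is illegal in $S'$, then
$(\alarm,1)$ is active after the phase. Suppose that $t\geq1$ and $\cmd{wait}$ is
legal, so that the queue is dense. On entering $X$, the gap of each cycle is its
only set of $k$ consecutive inactive states: any other $k$ consecutive states
include a sentinel or are copies of $k$ consecutive cells. Hence the gap of the
$l$-th cycle is entirely inactive after $t$ rotations iff $p_l$ divides $t$. It
follows that the phase ends in $[\delta(S',\cmd{wait})]$ if $p_1\cdots p_r$ divides
$t$, and that it activates $(\alarm,1)$ otherwise.

\smallskip
In cases (b) and (c) the active set is nonempty throughout the phase, and the phase
ends again in some $[S'']$ where $S''$ is a configuration or contains $\alarm$.

To obtain a new path, start in $X$ and move to $Y$, which gives the active set
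$[M\cup E]$. Perform $\cmd{reset}$ and then the commands of a complete run. Use
$t=p_1\cdots p_r$ in the phase of each step followed by $\cmd{wait}$, and $t=0$ in
the other phases. The final $\cmd{end}$ empties the active set.

Conversely, consider any new path. The state $\widehat{\alarm}$ has a self-loop and
leads to $(\alarm,1)$. So the path visits $Y$, and $(\alarm,1)$ is active at the
first visit. Active sets evolve monotonically, hence the rest of the path also
empties the smaller set $[\{\alarm\}]$. Let us follow the evolution of this set. It
can become empty only through case (a), and only $\cmd{reset}$ removes $\alarm$. So
there is a last $\cmd{reset}$ before it becomes empty, and $\alarm$ does not
reappear afterwards. By (P1) and (c), the commands after that $\cmd{reset}$ form a
complete run, if we insert a $\cmd{wait}$ for each phase with $t\geq1$. Moreover
each such phase has $t\geq p_1\cdots p_r$. By Lemma~\ref{counter} there are at
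least $\rho$ of them.
\end{proof}

It remains to choose $k$. The gaps must be long enough for many strings to be
dense, while their total size may barely exceed $\log(p_1\cdots p_r)$.

\begin{theorem}\label{length}
As $n\ra\infty$,
\[
\log D(n)=\frac n2+\frac12\log g(\lfloor n/2\rfloor)\pm O\big(\sqrt{n/\log n}\big).
\]
In particular $D(n)=2^{n/2}e^{(1+o(1))\sqrt{(n\ln n)/8}}$. The lower bound is
attained by simplifications with two blocks.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{upper}. For the lower bound, let $m$ be large, write
$g(m)$ as a product of powers of $s$ distinct primes, and set
$k\ud\lceil(\log g(m))/s\rceil$. These prime powers have sum at most $m$. Hence
$k\leq\log m+1$, and $s\geq\log g(m)/\log m=\Omega(\eps(m))$ by (F1). Also
$m\geq\sum_{i\leq s}i\ln i$ by (F4), so $s=O(\eps(m))$.

The $i$-th prime is at least $i$, and by (F4) it is at least $\frac i2\ln s$ when
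$i\geq\sqrt s$. Therefore
\[
2^k\geq g(m)^{1/s}\geq(s!)^{1/s}\big(\tfrac12\ln s\big)^{1-1/\sqrt s}
=\Omega(s\log s)=\Omega(\sqrt{m\log m}).
\]
Thus $m2^{-k}=O(\eps(m))$, which gives $\log\rho\geq m-O(\eps(m))$.

Let $p_1,\dots,p_r$ be those of the $s$ prime powers that are at least $k+2$. The
others have product at most $(k+1)!=2^{O(\log^2m)}$. Furthermore
$r(k+2)\leq\log g(m)+3s$. So Lemma~\ref{twoblocks} gives a system with at most
\[
2m+\log g(m)+O(\eps(m))
\]
states, and a two-block simplification whose shortest new path has a length $\ell$
with
\[
\log\ell\geq m+\log g(m)-O(\eps(m)).
\]
Given $n$, take
$m\ud\lfloor\frac n2-\frac12\log g(\lfloor n/2\rfloor)-C\eps(n)\rfloor$. Since $g$
is nondecreasing, the system has at most $n$ states if the constant $C$ is large
enough. By (F1), $\log g(m)\geq\log g(\lfloor n/2\rfloor)-O(\eps(n))$, and the
lower bound follows. The second formula is another application of (F1).
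\end{proof}

It follows that keeping all examples and keeping only those below this length can
be as different as possible.

\begin{corollary}
For every large $n$ there is an irreducible system with two labels and between
$n-O(\eps(n))$ and $n$ states, whose simplification to the two label classes has no
new path of length less than $2^{n/2}\sqrt{g(\lfloor n/2\rfloor)}\,2^{-O(\eps(n))}$.
\end{corollary}
\begin{proof}
Let $\cA$ be the system just constructed and let $Q$ attain $\opt(\cA)$. Then
$\cA/Q$ is irreducible, and its paths carry the same label sequences as those of
$\cA$. So the two-block simplifications of $\cA$ and of $\cA/Q$ have the same new
paths. Lemma~\ref{upper}, applied to $\cA/Q$, gives $|Q|\geq n-O(\eps(n))$.
\end{proof}

\section{Related and Future Work}

The requirement of keeping examples is due to Giacobazzi and Ranzato~\cite{gr}.
Their kernel is optimal for its own purpose, the preservation of best correct
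approximations, and our results do not affect this. We know of no earlier bounds on
the best simplification that keeps examples. Zilles and Holte~\cite{zh} study the
complexity of avoiding spurious \emph{states}, which is a condition on reachability
rather than on individual paths.

The ingredients of Theorem~\ref{size} are classical. Bisimulation quotients lift
paths, bisimulation types of bounded depth are hereditarily finite sets, and a set
paired with its complement is the usual fooling set for disjointness~\cite{kn}.
Forward and backward equivalences are also combined in the reduction of
nondeterministic automata~\cite{iy,cm}. There one preserves a language over a fixed
alphabet. Here the blocks themselves form the alphabet, so that each state left
unmerged becomes a further observation. This is what allows the fooling set to be
iterated into a tower.

The minimization of nondeterministic automata is hard to approximate under
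complexity assumptions~\cite{gs}. Theorem~\ref{canon} is of a different kind: it is
unconditional, and it restricts the symmetry of a method instead of its running
time. It contrasts with the existence of canonical quotients for several simulation
equivalences~\cite{cw}. Simplifications that keep examples are also close to
one-block factor maps in symbolic dynamics, where minimal covers are known not to be
unique~\cite{williams}.

The closest work to Theorem~\ref{length} is by Martynova and Okhotin~\cite{mo}. For
$n$-state automata in which all transitions entering a state carry the same letter,
they bound the size of the determinization from above by
$2^{n/2}e^{(1+o(1))\sqrt{(n\ln n)/8}}$, and give examples of size
$2^{n/2+\Omega(\sqrt{n/\log n})}$. A lower bound on the number of reachable subsets
does not give a comparable bound on the length of a shortest word. Our construction
forces the larger number of subsets to be visited one after another. Long shortest
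mortal words were constructed by Kao, Rampersad and Shallit~\cite{krs} and by
Ryzhikov~\cite{ryz}, who obtains $2^{(m-2)/3}$ with $m$ states and two letters.
Moving the letters onto the states doubles their number and gives
$D(n)\geq2^{n/6-O(1)}$. We take from~\cite{ryz} the idea of a shifted binary counter
that is stored in the active set and restarted by any illegal move. Coprime cycles
are a standard source of long periods~\cite{chrobak}. In Lemma~\ref{twoblocks} the
counter itself is stored on the cycles, so that multiplying the length by about
$g(m)$ costs only about $\log g(m)$ further states.

Two quantitative questions remain: (1)~the exact value of $F_c(2h+1)$, and
(2)~whether the error term in Theorem~\ref{length} reflects a real loss. It would
also be useful to know how $F_c(d)$ changes when branching is bounded, since the
systems of Section~\ref{secsize} have very large degrees.

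\begin{thebibliography}{99}
\small

\bibitem{chrobak}
M.~Chrobak. Finite automata and unary languages.
\emph{Theoret. Comput. Sci.}, 47:149--158, 1986.

\bibitem{cgjlv03}
E.~Clarke, O.~Grumberg, S.~Jha, Y.~Lu, and H.~Veith. Counterexample-guided
abstraction refinement for symbolic model checking.
\emph{J. ACM}, 50(5):752--794, 2003.

\bibitem{cm}
L.~Clemente and R.~Mayr. Efficient reduction of nondeterministic automata with
application to language inclusion testing.
\emph{Log. Methods Comput. Sci.}, 15(1):12:1--12:73, 2019.

\bibitem{cw}
E.~Costa Martins and T.~Willemse. Minimal and canonical quotients for simulation
equivalences. In \emph{Proc. CONCUR}, LIPIcs 391, article 26, 2026.

\bibitem{gr}
R.~Giacobazzi and F.~Ranzato. Correctness kernels of abstract interpretations.
arXiv:0910.4748.

\bibitem{gs}
G.~Gramlich and G.~Schnitger. Minimizing nfa's and regular expressions.
\emph{J. Comput. System Sci.}, 73(6):908--923, 2007.

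\bibitem{harris}
T.~E. Harris. A lower bound for the critical probability in a certain percolation
process. \emph{Proc. Cambridge Philos. Soc.}, 56:13--20, 1960.

\bibitem{iy}
L.~Ilie and S.~Yu. Reducing NFAs by invariant equivalences.
\emph{Theoret. Comput. Sci.}, 306:373--390, 2003.

\bibitem{krs}
J.-Y. Kao, N.~Rampersad, and J.~Shallit. On NFAs where all states are final,
initial, or both. \emph{Theoret. Comput. Sci.}, 410:5010--5021, 2009.

\bibitem{kn}
E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}.
Cambridge University Press, 1997.

\bibitem{mo}
O.~Martynova and A.~Okhotin. From regular expressions to deterministic finite
automata: $2^{\frac n2+\sqrt n(\log n)^{\Theta(1)}}$ states are necessary and
sufficient. Preprint, 2025.

\bibitem{mnr}
J.-P. Massias, J.-L. Nicolas, and G.~Robin. \'Evaluation asymptotique de l'ordre
maximum d'un \'el\'ement du groupe sym\'etrique.
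\emph{Acta Arith.}, 50:221--242, 1988.

\bibitem{rosser}
J.~B. Rosser. The $n$-th prime is greater than $n\log n$.
\emph{Proc. London Math. Soc.}, 45:21--44, 1939.

\bibitem{ryz}
A.~Ryzhikov. On shortest products for nonnegative matrix mortality.
arXiv:2405.19622, 2024.

\bibitem{schwarz}
\v{S}.~Schwarz. On the semigroup of binary relations on a finite set.
\emph{Czechoslovak Math. J.}, 20:632--679, 1970.

\bibitem{williams}
S.~Williams. A sofic system with infinitely many minimal covers.
\emph{Proc. Amer. Math. Soc.}, 98:503--505, 1986.

\bibitem{zh}
S.~Zilles and R.~C. Holte. The computational complexity of avoiding spurious states
in state space abstraction. \emph{Artificial Intelligence}, 174:1072--1092, 2010.

\end{thebibliography}

\end{document}
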